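# Trading Visits for Traffic in Randomized Distributed Reachability Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan, Wang and Wu showed that a reachability query on a fragmented graph can be answered with one visit to each site, $O(n^2)$ traffic and $O(n|F_m|+n^2)$ time. Here $n$ counts the endpoints of cross edges and $F_m$ is the largest fragment. A single visit cannot achieve less traffic, and known techniques save a factor of about $r^2$ with $r$ visits. We show that $r$ visits save *any fixed power* of $r$, assuming that the coordinator knows the cross edges.

There is a constant $c>0$ such that, for fixed $p$ and $\log^2 n\le r\le n^{c/p^2}$, a randomized algorithm answers the query with $O(r)$ visits, $O(n^2/r^p)$ bits of traffic and $O(n|F_m|/r^p+n^2)$ time, with high probability. Thus for small fixed $\alpha$, traffic $O(n^{2-\alpha})$ takes $n^{O(\alpha^2)}$ visits instead of about $n^{\alpha/2}$. The visit and traffic bounds extend to bounded reachability with any bound $l$, provided that $r\ge\log^6(nl)$. They also extend to regular reachability, with $n$ scaled by the size of the query.

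## 1. INTRODUCTION

When a graph is stored at several sites, a query has three costs: the visits to each site, the data shipped, and the response time. For reachability, two standard methods lie at opposite extremes. Distributed traversal ships little, but may need a new visit whenever a path changes site. The partial evaluation algorithm of Fan, Wang and Wu [8, Theorem 1] visits each site once, but computes and ships all connections between the boundary nodes of each fragment. With one visit, the resulting traffic is unavoidable.

**Example 1:** Site $S_1$ holds a bipartite graph with edges from $a_1,\dots,a_\nu$ to $b_1,\dots,b_\nu$. Site $S_2$ holds nodes $s,t,a'_i,b'_j$. The cross edges are all $(a'_i,a_i)$ and $(b_j,b'_j)$. Inside $S_2$ there are just two edges, $(s,a'_i)$ and $(b'_j,t)$, for a pair $(i,j)$ known only to $S_2$.

Then $s$ reaches $t$ iff $(a_i,b_j)$ is an edge. If the sites reply once, in parallel, the reply of $S_1$ is a one-way protocol for indexing into $\nu^2$ bits. This requires $\Omega(\nu^2)$ bits, even with error probability $1/3$ [17]. The reduction is standard (cf. [9]). □

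This paper studies how much a few more visits can save on arbitrary graphs, whose paths may change site very often.

**Contributions.** Let $p$ be any fixed positive integer, and let the coordinator know the cross edges.

(1) For $\log^2n\le r\le n^{c/p^2}$, we answer reachability queries with $O(r)$ visits. Both the traffic and the term $n|F_m|$ in the time bound of [8] are divided by $r^p$ (Section 3). The answer is always correct, and the bounds hold with high probability.

(2) The main tool is a covering lemma (Section 4). Using a small random sample, a site can select the connections worth reporting without computing the others.

(3) We obtain the same visits and traffic for exact bounded reachability, with high probability, if also $r\ge\log^6(nl)$ (Section 5). For a regular expression $R$, they hold with $4|R|n$ in place of $n$ (Section 6).

The results are asymptotic, and $c$ is small. They give no improvement when the traffic must be nearly linear.

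**Related Work.** Three lines of work are relevant.

*Distributed query evaluation.* We follow the setting of [8]. Gurajada and Theobald [11] precompute and replicate boundary graphs. We assume no index of the connections inside fragments.

*Shortcuts and tradeoffs.* Random sampling for reachability goes back to Ullman and Yannakakis [20]. Fineman [10] and Jambulapati, Liu and Sidford [13] classify nodes by their relation to random pivots. Cao, Fineman and Russell [4, 5] extend this to hop bound $n^{1/2+o(1)}/\rho$, with about $\rho^2$ searches per node. Their results are stated for other models. Read in ours, they correspond to traffic $n^{2+o(1)}/r^2$ with $r$ visits, the best earlier tradeoff we know of.

Recently, Bodwin and Samborska [3] showed that two parties can build the diameter-$D$ shortcuts of [15] with $\tilde O(n^2/D^2)$ bits, for $D\le n^{1/3}$. Hoppenworth et al. [12] gave a streaming algorithm with $\tilde O(n)$ space and $n^{1/3+o(1)}$ passes. Its simulation by two parties ships $n^{4/3+o(1)}$ bits, again on the curve $n^2/r^2$. In streaming, $o(\sqrt{\log n})$ passes require $n^{2-o(1)}$ space [6].

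*Borrowed techniques.* Besides pivots, we use assignment to the first sampled descendant [7], transitive closures of small pieces [1, 12, 16], and repeated shortening in a layered graph [16]. The resampling step of Section 4 was suggested by economic cap coverings in convex geometry [2]. Section 5 uses the rounding of [14] and the reduction from exact to approximate distances of [19].

## 2. DISTRIBUTED GRAPHS AND QUERIES

### 2.1 Distributed Graphs

The nodes of a node-labeled directed graph $G$ are partitioned arbitrarily into $V_1,\dots,V_k$. Edges between different parts are *cross edges*. The *fragment graph* $G_f=(V_f,E_f)$ consists of the cross edges and all their endpoints.

Site $S_i$ stores the fragment $F_i$, which is $G[V_i]$ with its outgoing cross edges, and it knows $V_i\cap V_f$. The size $|F_i|$ counts nodes and edges, and $F_m$ is a largest fragment. As in [8, Section 2.2], a coordinator has $G_f$ and the locations of its nodes.

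We write $n=|V_f|+3$; any larger $n$ may be used instead. Logarithms are binary.

### 2.2 Queries and Costs

We consider the three query classes of [8].

- $\mathsf{q_r}(s,t)$ asks whether $s$ reaches $t$.
- $\mathsf{q_{br}}(s,t,l)$, with $l\ge1$, asks whether $\mathsf{dist}(s,t)\le l$.
- $\mathsf{q_{rr}}(s,t,R)$ asks whether the labels of the interior nodes of some path from $s$ to $t$ spell a word of $R$.

In a round the coordinator sends messages to the sites in parallel, and they reply. This is one *visit* to each site. *Traffic* is the total number of bits sent. *Response time* is the time of the coordinator plus, for each round, that of the slowest site. Word operations and random integers have unit cost, and posting the query is not charged. Hidden constants may depend on $p$.

## 3. DISTRIBUTED REACHABILITY

Our main result is the following.

**Theorem 1:** *There is an absolute constant $c>0$ with the following property. Fix an integer $p\ge1$, and let $\log^2n\le r\le n^{c/p^2}$. A randomized algorithm always answers $\mathsf{q_r}(s,t)$ correctly, and with probability at least $1-1/n$ it (a) takes $O(n|F_m|/r^p+n^2)$ time, (b) visits each site $O(r)$ times, and (c) ships $O(n^2/r^p)$ bits.* □

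For fixed $0<\alpha\le c$, take $p=\lfloor c/\alpha\rfloor$ and $r=n^{\alpha/p}$. The time is then $O(n^{1-\alpha}|F_m|+n^2)$ and the traffic is $O(n^{2-\alpha})$, with $O(n^{2\alpha^2/c})$ visits.

We first state the covering lemma, and then prove Theorem 1 from it.

### 3.1 Pivots and Cells

Let $H$ be a digraph with a probability distribution $\mu$ on its nodes. Write $x\preceq y$ if $x$ reaches $y$, allowing $x=y$. Define

$${\uparrow}x=\{y:x\preceq y\},\qquad {\downarrow}x=\{y:y\preceq x\},\qquad [x,y]={\uparrow}x\cap{\downarrow}y.$$

The *cost* of a node set $W$ is

$$\pi(W)=\sum_{x,y\in W,\ x\preceq y}\mu(x)\mu(y).$$

*Pivots* are independent samples from $\mu$. The *signature* of a node records which pivots it reaches and which pivots reach it.

**Lemma 2:** *Fix an integer $d\ge7$, and let $q$ be an integer that is sufficiently large in terms of $d$. Put $\lambda=q^{d^2}$ and $\sigma=q^{3d^3}$. From $\sigma$ pivots one can define a family of node sets, called cells, such that the following hold for all $H$ and $\mu$.*

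*(a) The names of the cells containing $x$ can be listed from the signatures of $x$ and of the pivots, in some time $\theta(x)$. With probability at least $9/10$,*

$$\sum_{\text{cells }W}\pi(W)\le q/\lambda\qquad\text{and}\qquad\sum_x\mu(x)\theta(x)\le\sigma^{c_0},$$

*where $c_0$ is an absolute constant. A name is a sequence of $O_d(1)$ integers bounded by $\sigma$.*

*(b) Fix a path from $x$ to $y$. With probability at least $39/40$, either $[x,y]$ contains a pivot, or deleting at most $q^{17d}$ edges cuts the path into subpaths that each lie in a cell.* □

The saving has exponent quadratic in $d$, whereas the number of cuts has exponent linear in $d$. Neither depends on the size of $H$.

### 3.2 Distributed Evaluation Algorithm

Apply Lemma 2 with

$$d=34(4p+3),\qquad q=\lceil r^{1/(34d)}\rceil,\qquad\text{and put}\quad h=12q^{17d},\quad \Gamma=r^p.$$

Then $h=O(\sqrt r)$, $q\le r$, $\lambda\ge r^{4p+3}$ and $\sigma=O(r^{3d^2/34})$. Since $d\le238p$, a small enough absolute $c$ makes each of the finitely many products of powers of $\sigma,h,\Gamma,r$ used below $O(n^{1/4})$. We may assume that $n$, and hence $q$, is large in terms of $p$. Otherwise the algorithm of [8] suffices.

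**Preparation.** Let $B=V_f\cup\{s,t\}$ and $B_i=B\cap V_i$. A site is *narrow* if $|B_i|\le n/\Gamma$, and *wide* otherwise. At most $\Gamma$ sites are wide.

Each narrow site sends the bit matrix of reachability among $B_i$ in $G[V_i]$. These pairs and the cross edges form a graph $K$ on $B$, kept by the coordinator.

If every wide fragment has size at most $n^{3/2}$, the wide sites ship their graphs $G[V_i]$, and one search answers the query. From now on, $|F_m|>n^{3/2}$.

A *step* from $u\in B$ to $v\in B$ is either a path in $K$, possibly empty, or a path in $G[V_i]$ for a wide site $S_i$. Every node of $B$ reachable from $s$ is reachable in fewer than $n$ steps.

**Partial evaluation.** The algorithm runs $O(\log n)$ phases, each with new pivots. A phase adds edges to $K$ so that fewer steps are needed.

A phase uses the following graph $H$. It has *ports* $(u,\tau)$ for $u\in B$ and $0\le\tau\le h$. For $1\le\tau\le h$, *layer* $\tau$ consists of disjoint copies of $K$ and of each wide $G[V_i]$. Each copy of $u\in B$ in layer $\tau$ has an edge from $(u,\tau-1)$ and an edge to $(u,\tau)$. Paths from $(u,0)$ to $(v,h)$ thus correspond to sequences of $h$ steps.

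To sample from $\mu$, the coordinator picks a layer and a wide site uniformly. With probability $1/2$ the site picks a uniform node of $B_i$. Otherwise it picks $x\in V_i$ with probability proportional to $1+\deg(x)$, where $\deg$ is the out-degree in $G[V_i]$. Hence the copies of $u\in B_i$ and $x\in V_i$ at that site satisfy

$$\mu(u)\ge\frac1{2h\Gamma n},\qquad \mu(x)\ge\frac{1+\deg(x)}{2h\Gamma|F_i|}.\tag{1}$$

Messages refer to pivots only by their positions in the sample. A phase proceeds as follows.

1. *Signatures.* Sweep through the layers in order. Given the pivots that reach each port $(u,\tau-1)$, the holder of each copy in layer $\tau$ finds, by $\sigma$ searches, the pivots that reach each of its nodes. It returns the results for nodes of $B$. Sweep backward in the same way. Then send the signatures of the pivots to all wide sites.
2. *Connections through pivots.* The coordinator adds $(u,v)$ to $K$ whenever $[(u,0),(v,h)]$ contains a pivot.
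3. *Connections within cells.* Each wide site lists the cells of its nodes, and groups the nodes by cell using radix sort. For each cell $W$ and each of its copies of a node $u\in B_i$ in $W$, it searches from $u$ inside that copy of $G[V_i]$ without leaving $W$. It reports $(u,v)$ for each $v\in B_i$ found. These pairs join $K$.

Suppose the event of Lemma 2(a) holds. By (1), a site then reports at most

$$(q/\lambda)(2h\Gamma n)^2\tag{2}$$

pairs in item 3, and spends time

$$O\big(h\Gamma\sigma^{c_0}|F_i|+(q/\lambda)(h\Gamma)^2n|F_i|\big).\tag{3}$$

A site abandons item 3 if it would exceed either budget.

**Assembling.** After the last phase, a forward sweep finds the nodes within $h-1$ steps of $s$, and those within $h$ steps. If the two sets agree, the coordinator returns whether they contain $t$. Otherwise it falls back on the algorithm of [8].

**Correctness.** Every edge of $K$ joins a reachable pair of $G$. If the two sets agree, they are closed under steps, and so consist of all nodes of $B$ reachable from $s$. The answer is therefore always correct.

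It remains to show that the fallback is rare. Fix a reachable $v\in B$, and suppose it needs $\delta\ge h$ steps at the start of a phase. Divide a shortest sequence into $\lfloor\delta/h\rfloor$ groups of $h$ steps and a remainder. Each group gives a path in $H$, fixed before the pivots are drawn. By Markov's inequality, with probability at least $4/5$, the event of Lemma 2(a) holds and at least three quarters of these paths satisfy the conclusion of Lemma 2(b).

Consider such a path. If a pivot lies between its ends, the group becomes one step. Otherwise, each step containing no deleted edge is either already a path in $K$ or is reported. Merging consecutive steps in $K$ leaves at most $2q^{17d}+1\le h/4$ steps. So $\delta$ falls to at most

$$\delta-\tfrac9{16}h\lfloor\delta/h\rfloor\le\tfrac34\delta.$$

This has probability at least $4/5$ whatever happened earlier, and $\delta$ never increases. By Chernoff and union bounds, after $O(\log n)$ phases every reachable $v\in B$ needs fewer than $h$ steps, with probability at least $1-n^{-2}$.

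**Complexity.** Assume that the fallback is not used.

*The number of visits.* A phase takes $O(h)$ rounds. The total is $O(h\log n)=O(r)$.

*Total network traffic.* Narrow sites send $\sum_i|B_i|^2\le n^2/\Gamma$ bits. Shipping small fragments costs $O(\Gamma n^{3/2}\log n)$, and sampling and signatures cost $O((hn\sigma+\Gamma\sigma^2)\log n)$. Both are $O(n^{7/4})$, hence $O(n^2/\Gamma)$. By (2), the reports of all sites in all phases cost

$$O(qh^2\Gamma^3n^2\log^2n/\lambda)=O(n^2r^{3p+3}/\lambda)=O(n^2/\Gamma).$$

*Computational cost.* Preparation takes $O(n|F_m|/\Gamma+n^2)$ time. Sweeps at the sites and the first term of (3) total $O(n^{1/4}|F_m|)$. The second term of (3) totals $O(n|F_m|/\Gamma)$, by the calculation above. After preparation the coordinator spends $O(h\sigma n^2\log n)=O(n^{9/4})$ time. This is $O(n|F_m|/\Gamma)$ because $|F_m|>n^{3/2}$.

This proves Theorem 1, given Lemma 2.

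**Remarks.** (1) The theorem covers an edge set divided between two parties. Give each party a copy of every node, and join the two copies by cross edges in both directions.

(2) For every integer $a\ge1$, agreeing on a diameter-$D$ shortcut set takes $\Omega(n^{2a/(a+1)}/D^{a-1})$ bits [3]. With $O(n^{2-\alpha})$ bits and $a=\lceil4/\alpha\rceil-1$, this forces $D=\Omega(n^{\alpha^2/8})$. So the order $\alpha^2$ of our exponent matches a barrier for shortcut methods. That barrier is not a lower bound for answering one query.

## 4. CONSTRUCTING CELLS

We now prove Lemma 2. Take a path with no pivot between its ends. We first enclose most of it in a light interval, called a *tube*. We then shrink the tube until each piece of the path has many ancestors and many descendants in it. Many pairs $(y,z)$ then enclose the piece in a light interval, so a sparse sample of pairs finds one. A peeling step makes light pairs rare, so that the sampled intervals are cheap to recurse on.

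### 4.1 The Procedure

Put

$$J=3d^2,\qquad \eta=q^{-d^3-J-1},\qquad m=q/\eta^2,\qquad M_j=q^{4j/d}.$$

The pivots are divided into *samples* of size $m$. For each recursion depth and each $j$, every use of pivots below has its own sample, or a prefix of it. Calls at the same depth share these samples. Thus a set is always independent of the sample applied to it. An *estimate* $\hat\mu$ is the empirical distribution of a new sample.

A set $W\subseteq U$ is *convex in* $U$ if $U\cap[y,z]\subseteq W$ for all $y,z\in W$.

To *split $W$ upward*, take a sample $z_1,\dots,z_m$, and assign each $x\in W$ to the first $z_i\in W\cap{\uparrow}x$. The nodes assigned to one $z_i$ form a *part*. The unassigned nodes form the *remainder*, which is output as a cell. The index $i$ is monotone under $\preceq$, if the remainder counts as $\infty$. So parts are convex in $W$. Splitting *downward* is symmetric.

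The cells are the sets output by $\mathsf{cover}(V(H),1,\lambda)$.

**Procedure** $\mathsf{cover}(U,w,g)$. Write $w_j=w/q^j$.

1. If $g\le1$, output $U$ and return.
2. *Tubes.* Take an estimate. The *level* of $x\in U$ is
$$\big(\lfloor16\hat\mu(U\cap{\uparrow}x)/w_d\rfloor,\ \lfloor16\hat\mu(U\cap{\downarrow}x)/w_d\rfloor\big).$$
   - Take $\lambda/w$ *lower* and $\lambda/w$ *upper* pivots. A *lower anchor* of $x$ is a lower pivot in $U\cap{\downarrow}x$ with the same level as $x$. Upper anchors are symmetric.
   - For each level, output the set of its nodes with no lower anchor, and the set of those with no upper anchor.
   - Let $\mathcal W_d$ list the sets $U\cap[y,z]$ of estimated mass at most $w_d/8$, over lower pivots $y\in U$ and upper pivots $z\in U$. Set $U_d=U$.
3. For $j=d,\dots,J-1$, do the following.
   - *Peel.* Take an estimate. A pair $y\preceq z$ in $U_j$ is *light* if $\hat\mu(U_j\cap[y,z])\le w_j/2$. Take $\lceil M_j/w\rceil$ pivots. For each such pivot $y\in U_j$, let $N_y=\{z:(y,z)\text{ is light}\}$. Set $U_{j+1}=U_j\setminus\bigcup N_y$. Group the removed nodes by the first $N_y$ containing them, and split each group upward. For each part $Z$, call $\mathsf{cover}(Z,w_j,g/q^j)$.
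   - *Refine.* Take a new estimate. For each $W\in\mathcal W_j$, let $W'=W\cap U_{j+1}$ and
$$W^-=\{x\in W':\hat\mu(W'\cap{\downarrow}x)\le w_{j+1}/8\},$$
$$W^+=\{x\in W'\setminus W^-:\hat\mu(W'\cap{\uparrow}x)\le w_{j+1}/8\}.$$
The rest of $W'$ is the *center* $W^\circ$. Split $W^-$ upward and $W^+$ downward. All resulting parts form $\mathcal W_{j+1}$.
   - *Resample.* Take $q^3/w_j^2$ independent pairs of pivots. For each such pair $(y,z)$ that is light and has $z\in U_{j+1}$, call $\mathsf{cover}(U_j\cap[y,z],w_j,g/q^{j/d})$.
4. Output every member of $\mathcal W_J$.

Every recursive call divides $g$ by at least $q$, so calls with $g>1$ have depth less than $d^2$. The inequality $w\ge(g/\lambda)^d$ is preserved, so those calls have $w\ge\lambda^{-d}$. Hence

$$\eta\le w_J/q,\qquad 1/m\le w/\lambda^3,\tag{4}$$

and no prefix is longer than $m$. There are $O(d^4)$ samples, so $\sigma$ pivots suffice.

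### 4.2 Correctness and Complexity

**Sampling events.** Fix a path $P$, and put $\xi=\lceil\log^2q\rceil$. Each set formed by the procedure is named by the steps, levels and sample positions that produced it. There are $q^{O_d(1)}$ possible names. By union bounds over names and pivot positions, the following all hold with probability $1-o(1)$ as $q\to\infty$, uniformly in $H$, $\mu$ and $P$.

(E1) *Whenever an estimate is applied to $A\in\{U,U_j,W'\}$, it has error at most $\eta$ on $A$, $A\cap{\uparrow}y$, $A\cap{\downarrow}z$ and $A\cap[y,z]$, for all pivots $y,z$ of other samples.* Conditioning on the other samples fixes these sets. Hoeffding's inequality bounds each failure probability by $2e^{-2m\eta^2}=2e^{-2q}$.

(E2) *The same accuracy holds on $A\cap{\uparrow}x$ and $A\cap{\downarrow}x$ for all $x$ on $P$.* These form two nested families. The Dvoretzky–Kiefer–Wolfowitz inequality [18] bounds the probability of an error above $\eta$ anywhere in a nested family by $2e^{-2m\eta^2}$.

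(E3) *In each split, $P$ meets at most $\xi$ parts.* Consider an upward split of $W$. The height of a pivot in $W$ is the last position of $P$ that lies in $W$ and reaches it. The height is zero if there is no such position or the pivot is outside $W$. A part is met only if its pivot is strictly higher than all earlier pivots. Breaking ties at random can only add such records, and makes their indicators independent with means $1/i$. So the number $X$ of records has $\mathbb E\,2^X\le m+1$, and $\Pr[X>\xi]\le(m+1)2^{-\xi}$.

(E4) *If $\mu(U)\le w$, at most $4M_j$ sets $N_y$ are formed in iteration $j$.* Their number is binomial with mean at most $2M_j$, and $M_j\ge q^4$. Apply Chernoff's bound.

(E5) *Let $x,x'$ be the first and last nodes of $P$ in a center $W^\circ$. If $W'\cap{\downarrow}x$ and $W'\cap{\uparrow}x'$ both have mass at least $w_j/(16q)$, then some resampled pair lies in their product.* The failure probability is at most $e^{-q/256}$.

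Under (E1), we have the following invariant:

$$\mu(U)\le w\text{ in every call;}\qquad\text{each }W\in\mathcal W_j\text{ is convex in }U_j\text{, and }\mu(W)\le w_j/4.\tag{5}$$

Indeed, the set of a recursive call lies in $U_j\cap[y,z]$ for a light pair of pivots. Its mass is therefore at most $w_j/2+\eta\le w_j$. Members of $\mathcal W_d$ are convex and have mass at most $w_d/8+\eta$. A part of $W^-$ lies in $W'\cap{\downarrow}z$ for a pivot $z\in W^-$, so its mass is at most $w_{j+1}/8+\eta$. Parts of $W^+$ are symmetric. Finally, $W'$ is convex in $U_{j+1}$, and within $W'$ the set $W^-$ is closed downward and $W^+$ upward. So their parts are convex in $U_{j+1}$.

**Cost of the cells.** Give a call the potential $\phi=\mu(U)w/g$. The root has potential $1/\lambda$.

To avoid conditioning on (E1), we count only calls that satisfy $\mu(U)\le w$ together with all their ancestors. We also count only members of $\mathcal W_J$ of mass at most $w_J$. Under (E1) nothing is omitted.

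If $g\le1$, the output costs at most $\mu(U)^2\le\phi$. Now fix a counted call with $g>1$, and condition on the samples of smaller depth. We repeatedly use $g\le\lambda$, (4), and

$$a(1-a)^M\le1/M\qquad(0\le a\le1).\tag{6}$$

*Nodes without anchors.* Suppose the ancestors of $x$ in its level have mass $a$. Then $x$ has no lower anchor with probability $(1-a)^{\lambda/w}$, and in that case it contributes at most $\mu(x)a$ to the cost. Upper anchors are symmetric. By (6), the cells of line 2 have expected cost at most $2\mu(U)w/\lambda\le2\phi$.

*Remainders and final tubes.* By the same argument, the remainder of a split of $W$ has expected cost at most $\mu(W)/m$. The peeled groups are disjoint over all $j$, so their remainders contribute at most $\phi$.

The expected length of $\mathcal W_d$ is at most $\lambda^2$, and refinement does not increase total mass. So each $\mathcal W_j$ has expected total mass at most $\lambda^2\mu(U)$. The remainders from refinement thus contribute at most $J\phi$. Line 4 contributes at most $\lambda^2\mu(U)w_J\le\phi$.

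*Calls from peeling.* A part $Z$ has potential $\mu(Z)w/g$. These parts are disjoint, so their potentials sum to at most $\phi$.

*Calls from resampling.* Fix $U_j$ and the estimate that defines lightness. Suppose the nodes $y$ with $(y,z)$ light have mass $a$. Then $z$ survives into $U_{j+1}$ with probability at most $(1-a)^{M_j/w}$. By (6), light pairs with $z\in U_{j+1}$ have expected mass at most $\mu(U)w/M_j$. The expected potential of the resulting counted calls is therefore at most

$$\frac{q^3}{w_j^2}\cdot\frac{\mu(U)w}{M_j}\cdot\frac{w_j^2\,q^{j/d}}{g}=q^{3-3j/d}\phi\le\phi .$$

In expectation, then, a call outputs cost at most $(J+4)\phi$ and passes on potential at most $(J+1)\phi$. The depth is at most $d^2$. So the total counted cost and potential have expectation $O_d(1/\lambda)$. By Markov's inequality and (E1), the true totals are both at most $q/\lambda$ with probability $1-o(1)$.

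**Listing the cells.** A node $x$ descends through the calls that contain it. In each call it evaluates the procedure for itself and for all pivots, which requires only their signatures. A node lies in at most $\sigma^2$ members of each $\mathcal W_j$. So a call with $g>1$, together with its children that have $g\le1$, takes $\sigma^{O(1)}$ time, with an absolute exponent.

A call with $g>1$ has $\mu(U)\le\lambda^{d+1}\phi$. On the event above, these masses sum to at most $q\lambda^d\le\sigma$. This bounds $\sum_x\mu(x)\theta(x)$ and proves Lemma 2(a).

**Cutting a path.** Assume (E1)–(E5), and that no pivot lies between the ends of $P$. A *chain* is a subsequence of $P$. If each node of a chain is assigned to a cell containing it, a *break* is a consecutive pair assigned to different cells.

Suppose a chain is divided into classes, each treated as a chain of its own. Then its breaks number at most the changes of class plus the breaks within the classes. We use this fact throughout.

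Put $\kappa=(2\xi+3)^{J+1}$. We show, from the deepest calls upward, that every chain $C\subseteq U$ in a call of depth $i$ has an assignment with at most

$$\kappa^{d^2-i}q^{12d}g^{4/d}\tag{7}$$

breaks. If $g\le1$, no breaks are needed. Otherwise let $\beta=\kappa^{d^2-i-1}q^{12d}g^{4/d}$, so that $\beta\ge q^{12d}\ge M_j$.

*Entering a tube.* Both coordinates of the level are monotone along $C$, and $\hat\mu(U)\le2w$. So $C$ has $O(q^d)$ stretches of constant level. In each stretch, the nodes without a lower anchor form a prefix.

Let $x,x'$ be the first and last nodes of $C$ that have both anchors. Nodes before $x$ or after $x'$ can be assigned to cells of line 2 with $O(q^d)$ breaks. If no node has both anchors, this handles all of $C$.

Otherwise let $y$ be a lower anchor of $x$, and $z$ an upper anchor of $x'$. Then

$$U\cap[y,z]\ \subseteq\ \big(U\cap({\uparrow}y\setminus{\uparrow}x)\big)\ \cup\ \big(U\cap({\downarrow}z\setminus{\downarrow}x')\big)\ \cup\ [x,x'].$$

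The first two sets have estimated mass below $w_d/16$, by equality of levels. The third contains no pivot. Hence $U\cap[y,z]\in\mathcal W_d$, and this tube contains the stretch $C'$ of $C$ from $x$ to $x'$.

*Peeled nodes.* Each $N_y$ is convex in $U_j$, so it meets $C'\cap U_j$ contiguously. Dividing $C'\cap U_j$ into the peeled groups and $C'\cap U_{j+1}$ thus causes at most $8M_j$ changes of class, by (E4).

By (E3), the groups split into at most $4M_j\xi$ parts, besides remainders, which are cells. The call on a part has parameter $g/q^j$, so by induction it needs at most $\beta/M_j$ breaks. Over all $j$, peeled nodes account for $O(J\xi\beta)$ breaks.

*Surviving nodes.* Follow $C'\cap U_J$ through the refinements of its tube. A refinement divides a piece into at most $2\xi+3$ contiguous pieces. In the end there are at most $(2\xi+3)^J$ pieces. Each lies in a remainder, a member of $\mathcal W_J$, or a center. Sets of the first two kinds are cells.

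Consider a center $W^\circ$ in iteration $j$. By its definition, (E2) and (4), the hypothesis of (E5) holds. So some resampled pair $y,z\in W'$ has $P\cap W^\circ\subseteq[y,z]$. By (5), $U_j\cap[y,z]\subseteq W$ has mass at most $w_j/4$, and the pair is light by (E1). Also $z\in U_{j+1}$. The piece therefore lies in a single recursive call, and needs at most $\beta$ breaks.

The total is $O(J\xi+(2\xi+3)^J)\,\beta\le\kappa\beta$, which proves (7). At the root, (7) equals $\kappa^{d^2}q^{16d}$. This is at most $q^{17d}$ for large $q$, because $\kappa$ is polylogarithmic in $q$. Lemma 2(b) follows, and the proof of Theorem 1 is complete. □

## 5. DISTRIBUTED BOUNDED REACHABILITY QUERIES

Exact distances admit the same saving in traffic. We decrease $c$ if necessary.

**Theorem 3:** *Fix an integer $p\ge1$, and let $\log^6(nl)\le r\le n^{c/p^2}$. With probability at least $1-1/n$, a randomized algorithm answers $\mathsf{q_{br}}(s,t,l)$ correctly in $O(n|F_m|+n^2)$ time, with $O(r)$ visits and $O(n^2/r^p)$ bits of traffic.* □

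Keep the parameters of Section 3.2, and let $\Lambda=\log(nl)$ and $T=\lceil3\Lambda\rceil$.

**Preparation.** Each site computes its local distances among $B_i$, and keeps those at most $l$ as weighted edges. Narrow sites send these edges. As before, if all wide fragments have size at most $n^{3/2}$, they are shipped, and Dijkstra's algorithm finishes.

Otherwise the coordinator gives cross edges length 1, and adds an edge of length $l+1$ from $s$ to every other node of $B$. The distance from $s$ to $v$ in this graph is $D(v)=\min\{\mathsf{dist}(s,v),l+1\}$. It suffices to compute $D$.

**Approximate distances.** Consider a graph on $B$ and one extra source. Its lengths are nonnegative integers bounded by $(nl)^{O(1)}$. Each edge is held by the coordinator, or by a wide site containing both its ends. We compute integer upper estimates of the distances from the source, within a factor $1+\varepsilon$, where $\varepsilon=1/(14T)$.

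The graph $K$ initially consists of the coordinator's edges. A step is now a shortest path in $K$ or a single edge of a wide site. We run $I=O(\log n)$ phases. Put $\varepsilon'=\varepsilon/(2I)$.

The graph $H$ of a phase has nodes $(u,\tau,a,\rho)$, where $0\le\tau\le h$ and $0\le a\le\lceil3h/\varepsilon'\rceil$. The *unit* $\rho$ ranges over the $O(\Lambda)$ powers of two from 1 up to $2n$ times the bound on lengths. There is an edge from $(u,\tau-1,a,\rho)$ to $(v,\tau,a',\rho)$ if some step from $u$ to $v$ has length at most $(a'-a)\rho$. So $H$ has $O(nh^2\Lambda^3)=O(nr^{3/2})$ nodes. Let $\mu$ be uniform.

Signatures again take two sweeps. For each pivot and layer, the coordinator handles steps in $K$ by one run of Dijkstra's algorithm. Two kinds of edges are then added to $K$.

- If a pivot lies between $(u,0,0,\rho)$ and $(v,h,a,\rho)$, the coordinator adds $(u,v)$ with length $a\rho$. It keeps only the shortest edge for each pair.
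- A wide site reports an edge, with its length, if some edge of $H$ arising from it has both ends in one cell. When the event of Lemma 2(a) holds, there are $O(qn^2r^3/\lambda)$ such edges. As before, a site stops if it exceeds the bounds that this event guarantees.

No added edge is shorter than the distance between its ends.

For a group of $h$ steps of total length $X$, let $\rho$ be the largest power of two at most $\max\{1,\varepsilon'X/h\}$. Round each step up to a multiple of $\rho$. This adds at most $\varepsilon'X$, and the total becomes at most $2h/\varepsilon'+h$ units. So the group gives a path in $H$.

The shortening argument of Section 3.2 now applies to a sequence of steps that starts as a shortest path. Each phase increases its length by a factor at most $1+\varepsilon'$. With probability at least $1-n^{-2}$, every node ends with a sequence of fewer than $h$ steps whose length is within a factor $(1+\varepsilon')^I\le1+\varepsilon$ of its distance. Then $h$ rounds of Bellman–Ford relaxation over steps give the estimates.

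**Exact distances.** We use the smoothing reduction of Rozhoň et al. [19], and include a proof to show that it fits our model. Write $\mathsf{len}$ for the current edge lengths, $D(u,v)$ for the current distances, and $D(v)=D(s,v)\le l+1$.

For $i=0,\dots,T$, we maintain an integer function $f\ge T\cdot D$ with $f(s)=0$ and

$$f(v)\le f(u)+(T+i)D(u,v)+\delta_i\quad\text{for all }u,v,\qquad\delta_i=T(l+1)/2^i.\tag{8}$$

Start with $f(v)=T(l+1)$ for $v\ne s$. To advance from $i<T$, consider

$$f^*(v)=\min_u\{f(u)+(T+i+1)D(u,v)\}.$$

We have $T\cdot D\le f^*\le f$, and $f^*$ satisfies (8) for $i+1$ with no additive term. So it suffices to approximate $f^*$ from above within $\delta_i/2$, and take the minimum with $f$.

Let $u$ attain the minimum for $v$. Since $f^*(v)\le f(v)$, (8) gives $D(u,v)\le\delta_i$. Every node $x$ on a shortest path from $u$ to $v$ then has

$$f(u)\le f(x)\le f(u)+2T\delta_i,$$

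by the optimality of $u$ and by (8).

Partition the integers into windows of width $2\lceil3T\delta_i\rceil$ in two ways, shifted by half a window. In one of the partitions, the $f$-values of this path share a window. For each partition, form a graph as follows.

- Delete the edges whose ends have $f$-values in different windows.
- Multiply the remaining lengths by $T+i+1$.
- Join a new source to every $x$, with length $f(x)$ minus the start of its window.

The sites can form their edges from the $f$-values of their own nodes. All distances from the new source are at most $6T\delta_i+1$. The approximate procedure therefore errs by at most $\delta_i/2$ if $\delta_i\ge1$, and is exact otherwise, by integrality. Add back the starts of the windows, and take the smaller of the two results. This is the required approximation of $f^*$.

Since $\delta_T<1$, the final $f$ satisfies $f(v)\le f(u)+2T\,\mathsf{len}(u,v)$ on every edge. Put $\psi=\lceil f/(2T)\rceil$, and replace each length by $\mathsf{len}(u,v)+\psi(u)-\psi(v)$. The new lengths are nonnegative integers, and the new distances from $s$ are $D-\psi\le D/2$. After $O(\Lambda)$ repetitions they are zero. The original $D$ is then the sum of the functions $\psi$.

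**Complexity.** There are $O(\Lambda^2)$ approximate computations, and all succeed with probability at least $1-1/n$. They use $O(\Lambda^3)$ phases, hence $O(h\Lambda^3)=O(r)$ visits.

Reports cost $O(\Gamma\Lambda^4qn^2r^3/\lambda)=O(n^2r^{p+5}/\lambda)=O(n^2/\Gamma)$ bits. Signatures, node values and shipped fragments cost $O(n^{7/4})$. Narrow sites send $O(n^2\Lambda/\Gamma)$ bits. Running the algorithm with $p+1$ in place of $p$ absorbs this last factor $\Lambda$.

Preparation takes $O(n|F_m|+n^2)$ time. All later work is $n^2$ times fixed powers of $\sigma$, $\Gamma$ and $r$. It is therefore $O(n^{9/4})$, which is $O(n|F_m|)$ because $|F_m|>n^{3/2}$. This proves Theorem 3. □

## 6. DISTRIBUTED REGULAR REACHABILITY QUERIES

Let $|R|$ count the symbols and operators of $R$, and put $N=4|R|n$.

**Theorem 4:** *Fix an integer $p\ge1$, and let $\log^2N\le r\le N^{c/p^2}$. A randomized algorithm always answers $\mathsf{q_{rr}}(s,t,R)$ correctly. With probability at least $1-1/N$, it uses $O(r)$ visits, $O(|R|^2n^2/r^p)$ bits and $O(|R|^2n|F_m|/r^p+|R|^2n^2)$ time.* □

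Take the standard automaton for $R$ with $\epsilon$-transitions. It has at most $2|R|$ states, $O(|R|)$ transitions, a start state $a_0$ and a final state $a_1$. At the site of each node $v$, create nodes $(v,a,\mathrm{in})$ and $(v,a,\mathrm{out})$ for every state $a$. Add the following edges:

- $(v,a,\mathrm{out})\to(v',a,\mathrm{in})$ for each edge $(v,v')$ of $G$;
- $(v,a,\mathrm{in})\to(v,a',\mathrm{in})$ for each $\epsilon$-transition from $a$ to $a'$;
- $(v,a,\mathrm{in})\to(v,a',\mathrm{out})$ for each transition from $a$ to $a'$ that reads the label of $v$.

Some path from $s$ to $t$ with at least one edge satisfies $R$ iff $(s,a_0,\mathrm{out})$ reaches $(t,a_1,\mathrm{in})$. The coordinator checks the empty path directly.

The new fragments have size $O(|R||F_m|)$ and are built locally. The new fragment graph has at most $N-3$ nodes, and the coordinator builds it from $G_f$ and $R$. Theorem 1 now gives Theorem 4. □

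This divides the traffic bound of [8, Theorem 3] by $r^p$. It does not improve the time bound stated there.

## 7. CONCLUSION

Quadratic traffic is necessary for partial evaluation with one visit. With randomization and a coordinator that knows the cross edges, $O(r)$ visits reduce it by any fixed power of $r$, for all three query classes and for $r$ in the stated ranges. For plain reachability, the fragment-dependent term of the response time falls by the same factor. Open problems include removing the randomness, widening the range of $r$, and obtaining constants small enough for practical use.
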